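# Proxy Utility Functions Without Uniform Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *selector-actor problem* of van Merwijk (2019) asks which utility function a learning algorithm should give to an agent that understands only some consequences of its actions. His main theorem gives a formula for the optimal one, under four restrictive assumptions. We define a projection that needs none of them, reduces to his formula when they hold, and loses at most a quantity that we call the *proxy gap*. If the actor's forecasts are a garbling of the selector's, this projection is minimax among all continuous formulas for the loss under arbitrarily small implementation errors. It is also optimal for every objective whenever any continuous formula is. Under van Merwijk's informational assumptions we replace uniform control by an explicit necessary and sufficient condition, under which a single regression gives the optimal utility function. Finally, restricting to linear formulas costs a factor $\Theta(\sqrt d)$ in the worst case, where $d$ is the dimension of the actor's forecasts.

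# 1 Introduction

A trained AI agent often sees less far ahead than the process that trained it. The software in a delivery van may know which routes are open without knowing how its choice affects the customers. The learning algorithm (the *selector*) then does better to give the software (the *actor*) preferences over routes than preferences over customer welfare.

Van Merwijk (2019) turned this observation into a theorem. He splits an outcome into a proxy $x\in X$ and a remainder $y\in Y$, and assumes:

1. *Perfect information*: the actor knows which $x$ each action produces.
2. *Perfect ignorance*: its belief about $y$ depends on neither its action nor its signal.
3. *No direct effect*: actions affect $y$ only through $x$, by a random function $\tilde f_Y$.
4. *Uniform control*: under every signal, the actions map bijectively onto the same set of proxy values.

His Theorem 1 says that a selector with utility function $U_S$ and information $I_S$ then does best by giving the actor

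$$U^*(x)=\mathbb E[U_S(x,\tilde f_Y(x))\mid I_S].\tag{1}$$

He notes that uniform control is unrealistic. For the van, it means that the same routes are open every day. Without it, formula (1) can induce the worst possible policy (example 1).

An optimal utility function always exists, since there are finitely many policies. The content of (1) is that the optimum is given by a *formula* in $U_S$. We read this word broadly, as any continuous map, and ask two questions. Exactly when is the optimum given by a formula? When it is not, what is the best that a formula can guarantee?

Theorem 1 answers both questions, with assumptions 1–4 replaced by one weaker assumption. Theorem 2 answers the first in terms of the causal structure, assuming only 1 and 2. Theorem 3 and proposition 1 concern linear formulas and efficient algorithms.

Section 2 discusses earlier work and the idea of the argument. Section 3 sets up the model, section 4 works through examples, section 5 states the results, and section 6 concludes. The longer proofs are in the appendix.

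# 2 The Main Idea

## 2.1 Existing work: Designed and misspecified rewards

The idea that a limited agent should be given preferences other than its designer's appears in economics (Samuelson & Swinkels, 2006) and in reinforcement learning (Sorg, Singh & Lewis, 2010). Recent principal-agent treatments include Ben-Porat et al. (2024) and Bergemann, Koh & Morris (2026). Formula (1) is also a relative of the surrogate index of Athey et al. (2025).

A second literature bounds the loss from a *given* proxy. Skalse et al. (2024) prove upper and lower regret bounds in terms of distances between rewards, and use the range of a reward's value across policies as a norm. Li et al. (2026) use the same range to study imperfect process rewards. Our proxy gap is built from this norm, and the inequality in theorem 1(a) is the standard argument for it.

The contribution here is the converse, which compares *all* continuous ways of choosing the proxy, together with the characterization in theorem 2 and the lower bounds in section 5.3. We know of no earlier necessary and sufficient condition for van Merwijk's problem.

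Several tools are borrowed. DeVore, Howard & Micchelli (1989) used the Borsuk–Ulam theorem to limit continuous approximation schemes. Turner (2022) bounds regret by pairing a reward with its negative. Lemma 2 is a form of the inversion argument of random utility theory (Falmagne, 1978). For menus of two options, our regression is the least-squares ranking of Jiang et al. (2011).

## 2.2 Projecting over policies

Formula (1) predicts the selector's utility outcome by outcome. But the selector only needs the actor to predict *differences* in utility, and only between policies that some utility function can induce. We therefore choose the utility function whose forecasts of these differences have the smallest maximum error.

If some error remains, then the selector's objectives have more relevant dimensions than the actor can represent. A continuous formula must in that case send some relevant objective and its exact opposite to the same behavior. This is why nonlinear formulas cannot be optimal where linear ones fail.

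# 3 The Model

## 3.1 The basic model

We use van Merwijk's game. There are finite sets $\Theta$ of signals, $A$ of actions and $O$ of outcomes, and an uncertain function $f:A\to O$. The selector has information $I_S$ and gives signal $\theta$ probability $p_\theta>0$. The actor has information $I_A$. Their forecasts for action $a$ under signal $\theta$ are

$$r_{\theta a}=\mathbb P[f(a)=\cdot\mid I_S,\theta],\qquad q_{\theta a}=\mathbb P[f(a)=\cdot\mid I_A,\theta].$$

We call $(p,q,r)$ the *environment*. Forecasts and utility functions are vectors in $\mathbb R^O$.

> **Stage 1.** The selector, whose utility function is $U_S$, chooses $u\in\mathbb R^O$.
>
> **Stage 2.** The actor sees $\theta$ and plays $\pi_u(\cdot\mid\theta)$, the uniform distribution on $\arg\max_a u\cdot q_{\theta a}$.

Put $r(u)=\sum_{\theta,a}p_\theta\,\pi_u(a\mid\theta)\,r_{\theta a}$, and define $q(u)$ in the same way from $q_{\theta a}$. The selector's payoff is $U_S\cdot r(u)$.

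**Definition 1** (Loss). *The loss and the robust loss of $u$ are*

$$L(U_S,u)=\max_w\,U_S\cdot r(w)-U_S\cdot r(u),\qquad \bar L(U_S,u)=\lim_{\delta\downarrow0}\ \max_{|w-u|\le\delta}L(U_S,w).$$

Thus $L=0$ means that $u$ is second-best in van Merwijk's sense. The robust loss $\bar L\ge L$ allows an arbitrarily small error in the utility function that the actor receives.

**Definition 2** (Rule). *A rule is a map $\Phi:\mathbb R^O\to\mathbb R^O$, which may depend on the environment. It is optimal if $L(U_S,\Phi(U_S))=0$ for every $U_S$.*

## 3.2 Informational assumptions

A *comparison* is a pair $(\alpha,\beta)=(r(w)-r(w'),\,q(w)-q(w'))$. The set $\mathcal D$ of comparisons is finite and closed under negation.

**Definition 3** (Coarse actor). *The actor is coarse if there is a linear map $G$ with $G\alpha=\beta$ for all $(\alpha,\beta)\in\mathcal D$.*

It is enough that $q_{\theta a}=Gr_{\theta a}$, as happens when the actor perceives outcomes through any fixed noisy channel.

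Assumptions 1 and 2 are a special case. Let $\nu$ be the actor's belief about $y$. In van Merwijk's model the selector knows at least as much as the actor, so it agrees about $x$. We can therefore take $G\delta_{(x,y)}=\delta_x\otimes\nu$. The same $G$ works if the actor knows only the correct *distribution* of $x$.

Any triple with $\operatorname{supp}r_{\theta a}\subseteq\operatorname{supp}q_{\theta a}$ arises in his model, so we may specify examples by $(p,q,r)$. To see this, let $Q_\theta=\bigotimes_a q_{\theta a}$ and $R_\theta=\bigotimes_a r_{\theta a}$, and choose $\epsilon>0$ with $\epsilon R_\theta\le Q_\theta$. Give the states $(1,\theta,f)$ and $(0,\theta,f)$ probabilities $p_\theta\epsilon R_\theta(f)$ and $p_\theta(Q_\theta-\epsilon R_\theta)(f)$. Let $I_A$ contain all states, and $I_S$ those of the first kind.

## 3.3 Preliminary definitions and results

**Definition 4** (Proxy gap and projection). *Let*

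$$\Delta(U_S,u)=\max_{(\alpha,\beta)\in\mathcal D}\,(U_S\cdot\alpha-u\cdot\beta),\qquad \rho(U_S)=\min_u\Delta(U_S,u).$$

*We call $\rho(U_S)$ the proxy gap. The projection $\operatorname{Proj}(U_S)$ is the minimizer of least Euclidean norm.*

The minimum is attained because it is a bounded linear program. The function $\Delta$ is a seminorm in the pair $(U_S,u)$, so $\rho$ is a seminorm too.

Let $E$ be the span of the vectors $q_{\theta a}-q_{\theta b}$, and let $d=\dim E$. Both $\pi_u$ and $\Delta(U_S,u)$ depend on $u$ only through its orthogonal projection $u_E$ onto $E$. Hence $\operatorname{Proj}(U_S)\in E$. Moreover,

$$N(u):=\Delta(0,u)=u\cdot(q(u)-q(-u))=\sum_\theta p_\theta\Big(\max_a u\cdot q_{\theta a}-\min_a u\cdot q_{\theta a}\Big)$$

is a norm on $E$. In particular, the vectors $\beta$ span $E$.

**Lemma 1.** *For all $W,u\in\mathbb R^O$:*

*(i) $\bar L(W,u)\le\Delta(W,u)$, with equality if $u_E=0$.*

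*(ii) $L(W,u)+L(-W,u)=\Delta(W,0)$.*

*Proof.* If $w$ is close enough to $u$, every $w$-optimal action is $u$-optimal. Then $u\cdot(q(w')-q(w))\le0$ for every $w'$, so $W\cdot(r(w')-r(w))\le\Delta(W,u)$.

If $u_E=0$, then $\pi_{u+\epsilon w}=\pi_w$ for all $w$ and all $\epsilon>0$. Hence $\bar L(W,u)$ equals $\max_wW\cdot r(w)-\min_wW\cdot r(w)$, which is $\Delta(W,0)=\Delta(W,u)$. The two losses in (ii) add up to this same range. □

# 4 Toy Example Problems

The first two examples satisfy assumptions 1–3, with $U_S(x,y)=y$, uniform $\nu$, two actions and equally likely signals.

**Example 1.** A van has routes $X=\{1,2,3\}$. Routes 1 and 2 are open under $\theta_1$, and routes 2 and 3 under $\theta_2$. Route 1 always gives $y=1$, and route 3 always gives $y=3$. Route 2 gives $y=0$ under $\theta_1$ and $y=4$ under $\theta_2$.

*Solution.* Formula (1) gives $U^*=(1,2,3)$. So does averaging each route only over the signals under which it is open. The van then takes the worse route under both signals.

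The utility function $u=(1,0,-1)$ instead predicts the difference between the two open routes exactly, under each signal. So $\Delta(U_S,u)=0$, and $u$ is optimal. □

**Example 2.** Now there are three signals, with open routes $(1,2)$, $(2,3)$ and $(3,1)$. The first route of each pair gives $y=1$ and the second gives $y=0$.

*Solution.* The three rotations of the ranking $1\succ2\succ3$ earn $2/3$, and their reverses earn $1/3$. Rankings with ties earn averages of these, so $\rho(U_S)\le\Delta(U_S,0)=1/3$.

By symmetry, $q$ has the same average over the three good rankings as over the three bad ones. Thus $\Delta(U_S,u)\ge1/3$ for every $u$, and $\rho(U_S)=1/3$. □

The last example shows that a positive gap need not be an obstacle when the actor is not coarse.

**Example 3.** There is one signal, and $O=\{0,1\}$. Three actions give outcome 1 with probabilities $(0,\frac34,1)$ according to the selector, and $(0,\frac14,1)$ according to the actor.

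*Solution.* The selector can induce the first action, the last action, or the uniform mixture. So $\Phi(U_S)=U_S$ is an optimal rule. But the three pairs of forecasts $(0,0)$, $(1,1)$ and $(\frac7{12},\frac5{12})$ are not collinear, so $\rho(U_S)>0$ for nonconstant $U_S$. □

# 5 Results

## 5.1 Main result: The best continuous rule

**Intuition** (for theorem 1). Add to $U_S$ an objective that the actor can evaluate correctly. If the added term is large, a sensible rule will not tell the actor to do its opposite. As the added term ranges over a large ball, continuity then forces the rule to make the actor indifferent somewhere inside the ball. At that point the selector still has at least $\rho(U_S)$ at stake.

**Theorem 1** (Optimal projection). *In every environment:*

*(a) $\operatorname{Proj}$ is continuous, and $\bar L(U_S,\operatorname{Proj}(U_S))\le\rho(U_S)$ for all $U_S$.*

*If the actor is coarse, then also:*

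*(b) For every $U_S$,*

$$\min_{\Phi\text{ continuous}}\ \ \sup_{W:\ \rho(W-U_S)=0}\ \bar L(W,\Phi(W))=\rho(U_S),$$

*and $\operatorname{Proj}$ attains the minimum.*

*(c) For every $U_S$ and every continuous rule $\Phi$, there is a $W$ with $\rho(W)\le\rho(U_S)$ such that $\Phi(W)$ and $\Phi(-W)$ induce the same policy and*

$$L(W,\Phi(W))\ge\tfrac12\rho(U_S).$$

*The constant $\frac12$ cannot be increased.*

*(d) The following are equivalent: some continuous rule is optimal; some linear rule is optimal; $\operatorname{Proj}$ is optimal; $\rho\equiv0$.*

**Remark.** The supremum in (b) is over objectives that differ from $U_S$ by something the actor can forecast exactly. So the equality holds separately in each environment and for each such class of objectives.

The lower bounds are worst-case statements, and a continuous rule may do well for most objectives. In example 2, every continuous rule loses at least $1/6$ on some objective whose gap is at most $1/3$. Example 3 shows that coarseness cannot be dropped from (b)–(d).

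## 5.2 What replaces uniform control

In this section we assume only perfect information and perfect ignorance. Actions may affect $y$ directly, and control is arbitrary. The actor's utility function matters only through $\ell(x)=\sum_y\nu(y)u(x,y)$, so we identify it with $\ell\in\mathbb R^X$.

Let $m_\theta(x)$ be the number of actions that produce $x$ under $\theta$. The *menu* under $\theta$ is $C_\theta=\{x:m_\theta(x)>0\}$. For $x\in C_\theta$, let $K_\theta(y\mid x)$ be the average of $r_{\theta a}(x,y)$ over those actions, and put

$$v_\theta(x)=\sum_yK_\theta(y\mid x)\,U_S(x,y).$$

For each distinct menu $C$, let $p_C$ be its probability. Write $\mathbb E_C$ and $\operatorname{Cov}_C$ for expectation and covariance given $C_\theta=C$. Put $K_C=\mathbb E_C[K_\theta]$ and $v_C=\mathbb E_C[v_\theta]$.

An actor whose favorite options form the set $B\subseteq C_\theta$ reaches $x\in B$ with probability

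$$s_\theta(x\mid B)=\frac{m_\theta(x)}{\sum_{x'\in B}m_\theta(x')}.$$

Two menus are *linked without $x$* if they are equal, or are joined by a sequence of menus in which consecutive members share an element other than $x$.

**Definition 5** (Local invariance). *The environment is locally invariant if:*

*(C1) $K_C(\cdot\mid x)=K_D(\cdot\mid x)$ whenever $C$ and $D$ contain $x$ and are linked without $x$.*

*(C2) $\operatorname{Cov}_C\big(s_\theta(x\mid B),K_\theta(y\mid x)\big)=0$ for every menu $C$, all $x\in B\subseteq C$ and all $y$.*

Condition (C2) is automatic if distinct actions produce distinct proxy values. More generally, it holds if $m_\theta$ is determined by the menu.

**Intuition** (for theorem 2). Adding a constant to all values in one menu changes no decision. A change in the effect of $x$ between two menus can be absorbed by such constants, unless the other options tie the two menus together. This explains (C1). Condition (C2) says that the actor's tie-breaking carries no useful information about $y$.

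**Theorem 2** (Necessary and sufficient condition). *Assume perfect information and perfect ignorance. Let $\ell^\circ$, together with constants $c_C$, minimize*

$$\sum_Cp_C\sum_{x\in C}\big(v_C(x)-\ell(x)-c_C\big)^2.\tag{2}$$

*(a) The following are equivalent: $\ell^\circ$ is optimal for every $U_S$; some continuous rule is optimal; the environment is locally invariant.*

*(b) With or without local invariance, $\bar L(U_S,\ell^\circ)\le(1+|X|^2/2)\,\rho(U_S)$.*

All minimizers of (2) have the same fitted values, so they induce the same policy.

**Remark.** Under uniform control there is a single menu $C$, and (C1) and (C2) hold trivially. Then $\ell^\circ=v_C$ on $C$, up to a constant. With no direct effect this is formula (1), so van Merwijk's theorem is a special case. Example 1 is also locally invariant, and there (2) returns $(1,0,-1)$ with constants $0$ and $4$.

We can also say how far uniform control can be weakened if nothing is assumed about the effects on $y$. The *menu graph* is the bipartite graph that joins each distinct menu to its elements.

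**Corollary 1.** *In the setting of theorem 2, suppose that $|Y|\ge2$, that $\nu$ has full support, and that distinct actions produce distinct proxy values under each signal. A continuous optimal rule exists for every specification of the effects on $y$ if and only if the menu graph is a forest.*

*Proof.* Condition (C2) holds. Two distinct menus containing $x$ are linked without $x$ exactly when they lie next to $x$ on a cycle of the menu graph. In a forest, (C1) is therefore vacuous. Given a cycle, let $x$ produce different values of $y$ in the two menus. Then (C1) fails. □

Uniform control is the case in which the menu graph is a single star.

## 5.3 Linear rules and efficient rules

By theorem 1(d), linear rules suffice when the gap vanishes identically. Otherwise they can be much worse than the projection.

**Theorem 3** (The cost of linearity).

*(a) Every environment has a linear rule $T$ with $\bar L(U_S,TU_S)\le(1+\sqrt d)\,\rho(U_S)$ for all $U_S$.*

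*(b) For each $k\ge2$ there is an environment satisfying assumptions 1–3, with $d=\binom k2$, in which any linear rule with $L(U_S,TU_S)\le\kappa\rho(U_S)$ for all $U_S$ has $\kappa\ge(\sqrt{2d}-5)/8$.*

Part (a) applies the optimal-design argument of Lattimore, Szepesvári & Weisz (2020). The menus in part (b) are adapted from a network that Azar et al. (2004) used in oblivious routing.

A selector might instead give up continuity. If it runs in polynomial time, it still cannot improve the guarantee of theorem 1(a) by a constant factor.

**Proposition 1.** *Fix $0\le c<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given rational $(p,q,r)$ and $U_S$, always returns a $u$ with $L(U_S,u)\le c\rho(U_S)$. This holds even under assumptions 1–3.*

**Remark.** We do not claim that $\operatorname{Proj}$ is efficiently computable, since its linear program can be exponentially large. The regression (2) can be solved in polynomial time.

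# 6 Conclusion

For a coarse actor, the proxy gap determines both whether the optimal utility function has a continuous formula and what the best such formula can guarantee. With perfect information and perfect ignorance, the gap vanishes identically exactly under local invariance. The conditional expectation (1) should then be replaced by a regression with one constant for each menu.

Two questions remain open. One is to characterize the existence of continuous optimal rules for actors that are not coarse. The other is the best multiple of $\rho$ attainable in polynomial time in the setting of section 5.2. Like van Merwijk's theorem, all our guarantees concern only the signals that the selector expects.

# Appendix A: Proofs

## A. Section 5.1 (the best continuous rule)

*Proof of theorem 1.*

*Step 1: Part (a).* The loss bound is lemma 1(i). For continuity, write the set of minimizers as

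$$M(W)=\{u:\ -u\cdot\beta\le\rho(W)-W\cdot\alpha\ \text{ for all }(\alpha,\beta)\in\mathcal D\}.$$

This is a nonempty polyhedron with a fixed constraint matrix and a right-hand side that is continuous in $W$.

Hoffman (1952) proved that for each matrix $Z$ there is a constant $h$ with the following property. Whenever $\{z:Zz\le b\}$ is nonempty, its distance from any point $u$ is at most $h\,|(Zu-b)_+|$.

So if $W_j\to W$, there are points of $M(W_j)$ converging to $\operatorname{Proj}(W)$. Hence $\limsup_j|\operatorname{Proj}(W_j)|\le|\operatorname{Proj}(W)|$. Every limit point of $\operatorname{Proj}(W_j)$ lies in $M(W)$, whose point of least norm is unique. Therefore $\operatorname{Proj}(W_j)\to\operatorname{Proj}(W)$.

*Step 2: A family of objectives.* From now on the actor is coarse. Fix $U_S$ and a continuous rule $\Phi$, and write $\rho=\rho(U_S)$. For $|t|\le1$ and $u\in E$, put

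$$W_{t,u}=tU_S+G^\top u.$$

Since $G^\top u\cdot\alpha=u\cdot\beta$ on $\mathcal D$, we have $\Delta(W_{t,u},w)=\Delta(tU_S,w-u)$. It follows that

$$\rho(W_{t,u})=|t|\rho,\qquad \Delta(W_{\pm1,u},0)\ge\rho.\tag{3}$$

Since $N$ is a norm on $E$, we can choose $R>0$ such that $N(u)>\Delta(U_S,0)+\rho$ for all $u\in E$ with $|u|=R$. For these $u$,

$$W_{t,u}\cdot(r(u)-r(-u))\ge N(u)-\Delta(U_S,0)>\rho.\tag{4}$$

Let $B_R$ be the closed ball of radius $R$ in $E$.

*Step 3: Part (b).* If $\rho(W-U_S)=0$, then $\rho(W)=\rho$. So by (a), the supremum for $\operatorname{Proj}$ is at most $\rho$.

For the lower bound, note that $\rho(W_{1,u}-U_S)=\rho(W_{0,u})=0$. Define $\phi:B_R\to E$ by $\phi(u)=\Phi(W_{1,u})_E$.

Suppose that $\phi(u)=0$ for some $u$, which is automatic if $d=0$. Then lemma 1(i) and (3) give

$$\bar L(W_{1,u},\Phi(W_{1,u}))=\Delta(W_{1,u},0)\ge\rho.$$

Otherwise $u\mapsto-R\phi(u)/|\phi(u)|$ is a continuous map from $B_R$ to itself. By Brouwer's theorem it has a fixed point $u$. Then $|u|=R$ and $\phi(u)$ is a positive multiple of $-u$, so the actor plays $\pi_{-u}$. By (4), the loss at $W_{1,u}$ exceeds $\rho$.

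*Step 4: The inequality in (c).* The Borsuk–Ulam theorem says that a continuous map $S^d\to\mathbb R^d$ takes the same value at some pair of antipodal points. Radial projection identifies the boundary of $[-1,1]\times B_R$ with $S^d$ and commutes with negation. Apply the theorem to $(t,u)\mapsto\Phi(W_{t,u})_E$.

We obtain a boundary point $(t,u)$ such that $W=W_{t,u}$ satisfies $\Phi(W)_E=\Phi(-W)_E$. The two policies coincide, so lemma 1(ii) gives

$$L(W,\Phi(W))+L(-W,\Phi(-W))=\Delta(W,0).$$

The right-hand side is at least $\rho$, by (3) if $|t|=1$ and by (4) if $|u|=R$. So one of $W$ and $-W$ has loss at least $\rho/2$. Both have gap $|t|\rho\le\rho$.

*Step 5: The constant in (c) is sharp.* Take one signal and $A=O=\{1,2,3,4\}$. With indices modulo 4, let

$$r_a=\delta_a,\qquad q_a=\tfrac12\delta_a+\tfrac14\delta_{a-1}+\tfrac14\delta_{a+1}.$$

This actor is coarse. The utility function $2(s,s',-s,-s')$ gives the four actions forecast values $(s,s',-s,-s')$. In particular, each single action can be induced.

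Up to a constant, every objective has a unique expression

$$U_S=(t+g,\ -t+h,\ t-g,\ -t-h).$$

Taking $(s,s')=(g,h)$ shows $\rho(U_S)\le2|t|$. Since $q_1+q_3=q_2+q_4$, averaging the comparisons of action 1 with 2 and of action 3 with 4 shows $\rho(U_S)\ge2|t|$.

Let $t_\pm=\max(\pm t,0)$, and consider the continuous rule

$$s=\operatorname{sgn}(g)\,(|g|-2t_-)_+,\qquad s'=\operatorname{sgn}(h)\,(|h|-2t_+)_+.$$

Suppose $t\ge0$; the other case is symmetric. The best odd action earns $t+|g|$ and the best even action earns $|h|-t$. The actor compares $|g|$ with $(|h|-2t)_+$, so it plays only optimal actions unless $s=s'=0$.

In that remaining case $g=0$ and $|h|\le2t$. The actor mixes uniformly and earns $0$, while the optimum is $t$. So this rule always loses at most $|t|=\rho(U_S)/2$.

*Step 6: Part (d).* If a continuous rule is optimal, then (c) gives $\rho\equiv0$. If $\rho\equiv0$, then $\operatorname{Proj}$ is optimal by (a).

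In that case $\operatorname{Proj}(W)$ is the unique $u\in E$ with $\Delta(W,u)=0$, because $N$ is a norm on $E$. The zero set of a seminorm is a linear subspace, so $\operatorname{Proj}$ is linear. Finally, linear rules and $\operatorname{Proj}$ are continuous. □

## A. Section 5.2 (local invariance)

**Lemma 2.** *For each menu $C$, let $g_C$ be a real function on the nonempty subsets of $C$. If $\sum_Cg_C(\arg\max_Cw)$ does not depend on $w\in\mathbb R^X$, then every $g_C$ is constant.*

*Proof.* Otherwise, take a menu $D$ that is minimal under inclusion among those with $g_D$ nonconstant. For nonempty $B\subseteq D$, let $w_B$ equal $2$ outside $D$, $1$ on $B$, and $0$ on $D\setminus B$.

If $C\not\subseteq D$, then $\arg\max_Cw_B=C\setminus D$ for every $B$. If $C\subsetneq D$, then $g_C$ is constant. So the sum equals $g_D(B)$ plus a constant, a contradiction. □

*Proof of theorem 2.*

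*Step 1: When the gap of one objective is zero.* For $w,\ell\in\mathbb R^X$,

$$U_S\cdot r(w)-\ell\cdot q(w)=\sum_Cg_C(\arg\max\nolimits_Cw),$$

where

$$g_C(B)=p_C\sum_{x\in B}\Big(\mathbb E_C[s_\theta(x\mid B)]\,\big(v_C(x)-\ell(x)\big)+\operatorname{Cov}_C\big(s_\theta(x\mid B),v_\theta(x)\big)\Big).$$

By lemma 2, $\Delta(U_S,\ell)=0$ if and only if every $g_C$ is constant. Now $g_C(\{x\})=p_C(v_C(x)-\ell(x))$, and the weights $s_\theta(\cdot\mid B)$ sum to one. So $\rho(U_S)=0$ if and only if there are $\ell$ and constants $c_C$ with

$$v_C(x)=\ell(x)+c_C\quad\text{for all $C$ and }x\in C,\tag{5}$$

and in addition

$$\sum_{x\in B}\operatorname{Cov}_C\big(s_\theta(x\mid B),v_\theta(x)\big)=0\quad\text{for all $C$ and }\emptyset\ne B\subseteq C.\tag{6}$$

*Step 2: $\rho\equiv0$ is equivalent to local invariance.* Since $\rho$ is a seminorm, it vanishes identically if and only if it vanishes on the indicator of each outcome $(x,y)$. For that objective, $v_\theta(x)=K_\theta(y\mid x)$, and $v_\theta(x')=0$ for $x'\ne x$. So (6) is exactly (C2) for this $(x,y)$.

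Suppose that (5) has a solution. If two menus $C$ and $D$ share some $x'\ne x$, then $c_C=-\ell(x')=c_D$. So $c_C$ is constant on each class of menus linked without $x$. Since $K_C(y\mid x)=\ell(x)+c_C$ whenever $x\in C$, (C1) holds for this $(x,y)$.

Conversely, suppose that (C1) holds. On each class, let $c_C$ be the common value of $K_D(y\mid x)$ over its members $D$ that contain $x$, or $0$ if there are none. Set $\ell(x)=0$. For $x'\ne x$, all menus $C$ containing $x'$ lie in one class, and we set $\ell(x')=-c_C$. Values of $\ell$ outside all menus are arbitrary. This solves (5).

*Step 3: Part (b).* Let $n=|X|$, and let $\ell^*$ attain $\rho=\rho(U_S)$. Put $h=\ell^\circ-\ell^*$ and $e_C=v_C-\ell^*$. Write $\bar h_C$ and $\bar e_C$ for their unweighted means over $C$. After eliminating the constants, the normal equations of (2) read

$$\sum_{C\ni x}p_C\big(h(x)-\bar h_C\big)=b(x),\qquad b(x):=\sum_{C\ni x}p_C\big(e_C(x)-\bar e_C\big).\tag{7}$$

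Average $U_S\cdot r(w)-\ell^*\cdot q(w)$ over the strict rankings $w$ that put $x$ first, and subtract its average over all strict rankings. The result is $b(x)$. Hence $|b(x)|\le\rho$. Also $\sum_xb(x)=0$.

Order $X$ by decreasing $h$, and let $S_j$ be the set of the first $j$ elements. Then

$$\sum_{j=1}^{n-1}\sum_{x\in S_j}b(x)\le\sum_{j=1}^{n-1}\min(j,n-j)\,\rho\le\frac{n^2\rho}4.$$

For each menu $C$, the sums $\sum_{x\in S_j\cap C}(h(x)-\bar h_C)$ are nonnegative. If $h$ is not constant on $C$, one of them equals

$$\tfrac12\sum_{x\in C}|h(x)-\bar h_C|\ \ge\ \tfrac12\big(\max\nolimits_Ch-\min\nolimits_Ch\big).$$

By (7), the double sum above is therefore at least $N(h)/2$. So $N(h)\le n^2\rho/2$, and lemma 1 gives

$$\bar L(U_S,\ell^\circ)\le\Delta(U_S,\ell^\circ)\le\rho+N(h)\le(1+n^2/2)\rho.$$

*Step 4: Part (a).* The actor is coarse. By theorem 1(d) and step 2, a continuous optimal rule exists if and only if the environment is locally invariant. In that case $\rho\equiv0$, so $\ell^\circ$ is optimal by step 3.

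Conversely, the least-norm solution of (2) is linear in $U_S$. So if $\ell^\circ$ is always optimal, a continuous optimal rule exists. □

## A. Section 5.3 (linear and efficient rules)

*Proof of theorem 3(a).* If $d=0$, all utility functions induce the same policy and there is nothing to prove. Otherwise, list the comparisons as $(\alpha_i,\beta_i)$.

Kiefer & Wolfowitz (1960) proved the following for finitely many vectors $\beta_i$ spanning a $d$-dimensional Euclidean space. There are probabilities $\mu_i$ such that $\Sigma=\sum_i\mu_i\beta_i\beta_i^\top$ is invertible on that space and $\beta_j^\top\Sigma^{-1}\beta_j\le d$ for all $j$. Define

$$TU_S=\Sigma^{-1}\sum_i\mu_i(U_S\cdot\alpha_i)\beta_i.$$

Let $u=\operatorname{Proj}(U_S)$ and $\epsilon_i=U_S\cdot\alpha_i-u\cdot\beta_i$, so that $|\epsilon_i|\le\rho(U_S)$. By the Cauchy–Schwarz inequality,

$$|\beta_j\cdot(TU_S-u)|=\Big|\sum_i\mu_i\epsilon_i\,\beta_j^\top\Sigma^{-1}\beta_i\Big|\le\rho(U_S)\sqrt{\beta_j^\top\Sigma^{-1}\beta_j}\le\sqrt d\,\rho(U_S).$$

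Thus $\Delta(U_S,TU_S)\le(1+\sqrt d)\rho(U_S)$, and lemma 1 applies. □

*Proof of theorem 3(b).*

*Step 1: The environment.* Let $X$ consist of a default $x_0$ and one element $x_{ij}=x_{ji}$ for each pair $i\ne j$ in $\{1,\dots,k\}$. Let $Y=\{1,\dots,k\}$, with $\nu$ uniform. There are $k$ equally likely signals and $k$ actions. Under signal $i$, the menu is $\{x_0\}\cup\{x_{ij}:j\ne i\}$, and $y=i$. Then $d=\binom k2$.

Let $H=\{\ell\in\mathbb R^X:\ell(x_0)=0\}$. By averaging over $\nu$ and subtracting a constant, we may assume that $T$ takes values in $H$. We also regard $H$ as a space of objectives that ignore $y$. For $\ell\in H$ we have $\rho(\ell)=0$ and $\Delta(\ell,0)=N(\ell)$, and $N$ is a norm on $H$.

*Step 2: A good linear rule gives a bounded projection onto $H$.* If $TW=0$, then $W$ and $-W$ receive the same policy. So lemma 1(ii) gives $\Delta(W,0)\le2\kappa\rho(W)$.

In particular, $T$ is injective on $H$. Hence $J=(T|_H)^{-1}T$ is a linear projection onto $H$ with the same kernel as $T$. Applying the last inequality to $W-JW$, whose gap is $\rho(W)\le\Delta(W,0)$, we get

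$$N(JW)\le\Delta(W,0)+\Delta(W-JW,0)\le(1+2\kappa)\,\Delta(W,0)\quad\text{for all }W.\tag{8}$$

*Step 3: Every such projection has large norm.* Let $e_{ij}$ be the indicator of the outcome $(x_{ij},i)$. The objective $e_{ij}+e_{ji}-\mathbf 1_{x_{ij}}$ vanishes on every outcome that can occur. By (8), $J$ sends it to zero, so $Je_{ij}+Je_{ji}=\mathbf 1_{x_{ij}}$.

Put $\gamma_{ij}=(Je_{ij})(x_{ij})$. Then $\gamma_{ij}+\gamma_{ji}=1$, so some $i$ has $\sum_{j\ne i}\gamma_{ij}\ge(k-1)/2$.

For this $i$, let $W=\sum_{j\ne i}\sigma_je_{ij}$, with independent uniform signs $\sigma_j$. Only signal $i$ contributes to the value of $W$, so $\Delta(W,0)\le2/k$. The menu of signal $j\ne i$ contains both $x_0$ and $x_{ij}$, so

$$\mathbb E\,N(JW)\ge\frac1k\sum_{j\ne i}\mathbb E\big[\sigma_j\,(JW)(x_{ij})\big]=\frac1k\sum_{j\ne i}\gamma_{ij}\ge\frac{k-1}{2k}.$$

Now (8) gives $1+2\kappa\ge(k-1)/4$. Hence $\kappa\ge(k-5)/8\ge(\sqrt{2d}-5)/8$. □

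*Proof of proposition 1.* It is NP-hard to approximate the independence number of a graph within any constant factor (Arora & Safra, 1998). Take a graph with $n$ vertices and independence number $\iota$. Isolated vertices can be counted separately, so assume that there are none.

Let $X$ be the vertex set, $Y=\{0,1\}$, $\nu$ uniform and $U_S=y$. There are $n$ actions, and one equally likely signal for each vertex. Under signal $x$, exactly one action produces $(x,1)$. The others produce outcomes $(x',0)$ with $x'$ a neighbor of $x$, and each neighbor occurs at least once.

Fix the actor's utility function $\ell$, and refine it to a strict ranking by breaking ties uniformly at random. Under signal $x$, the actor obtains $y=1$ only if $x$ belongs to the set $B$ of maximizers of $\ell$ on the menu. It then does so with probability at most $1/|B|$, which is the probability that $x$ outranks all its neighbors in the refinement.

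The vertices that outrank all their neighbors form an independent set. So every $\ell$ earns at most $\iota/n$, and the indicator of a maximum independent set attains this value.

Payoffs are nonnegative, so $\rho(U_S)\le\Delta(U_S,0)\le\iota/n$. An output with loss at most $c\rho(U_S)$ therefore earns between $(1-c)\iota/n$ and $\iota/n$. Its payoff is computable in polynomial time, which approximates $\iota$ within the factor $1/(1-c)$. □

# Appendix B: Extensions

Van Merwijk proposes replacing the second stage by a multi-period decision problem, with a set $\Pi$ of policies and outcomes that are histories. If $\Pi$ and the outcome set are finite, this is the model of section 3 with one signal and $A=\Pi$. Here $q_\pi$ and $r_\pi$ are the two players' forecasts under policy $\pi$. Theorems 1 and 3(a) therefore hold for that extension as stated.
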